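# Persistence in Dyadic Trees: the exact rate of the best pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the worst-case expected excess risk of the best pruning of a dyadic tree of depth at least $\lfloor\log_2 n\rfloor$, whose nodes carry the majority labels of $n$ observations. For two classes, an $\alpha$-Hölder regression function, and a positive Lipschitz design density on $[0,1]^d$, this risk is of exact order $\varepsilon_n^{\tau}$ with $\tau=1+2\min(\theta,\alpha/d)$. Here $\varepsilon_n=n^{-\alpha/(2\alpha+d)}$ is the minimax rate, and $\theta\in(0.30,0.33)$ is the persistence exponent of Brownian motion observed at dyadic times.

The best pruning therefore beats the minimax rate by a power of $n$, and no learner with $O(n)$ observations can always match its order. In the same setting, a vote over subtrees can attain the minimax rate for $M$ observations if and only if at least order $M^{1/\tau}$ of them are used to label the tree.

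## 1 Introduction

Tree-based classifiers are often judged against the best pruning of a large tree $T_0$. Helmbold and Schapire [1] showed how to aggregate all prunings efficiently. Nguyen and Kpotufe [2] designed a consistent weighted vote, the *PAC-Bayes tree*, which labels the nodes of $T_0$ with one sample of size $n$ and weights the subtrees with another. For dyadic trees, their oracle inequality implies, up to logarithms,

$$\mathcal E(\text{vote})\lesssim \min_T\Big(\mathcal E(h_T)+\sqrt{|\pi(T)|/n}\Big),\tag{1}$$

where $\mathcal E$ is excess risk and $\pi(T)$ is the set of leaves of $T$. They interpret this as matching the order of $\min_T\mathcal E(h_T)$. The reasoning is that this minimum is $O(\varepsilon_n)$ under Hölder conditions, and $\varepsilon_n$ is minimax optimal. This suggests that the second term of (1) might be removable.

Minimax bounds, however, do not apply to the best pruning, which is chosen knowing both the distribution and the realized node labels. If a node is mislabeled, the oracle can descend and wait for sampling noise to produce the right label. It fails only where the wrong label *persists* along an entire path. In this work we compute how much the oracle gains, for two classes and a positive Lipschitz design density.

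**Statistical contribution.** We obtain matching upper and lower bounds for the best pruning, with or without a budget on its expected number of leaves (Theorem 1). For example, when $\alpha=d=1$, the best pruning has expected excess risk $O(n^{-0.53})$, while the minimax rate is $n^{-1/3}$.

It follows that every learner with $O(n)$ observations loses a power of $n$ against the best pruning, infinitely often, on some fixed distribution (Corollary 1). Moreover, the exponent $1/2$ in (1) cannot be increased, even if the leading constant may grow as $n^{o(1)}$ (Corollary 2). The formal theorems of [2] are unaffected, but their interpretation as matching the realized best pruning cannot hold for any algorithm.

**Algorithmic contribution.** We find the minimax risk of subtree voting for every division of the data between labeling and weighting (Theorem 2). For Lipschitz regression functions in dimension at most three, $M^{0.63}$ out of $M$ observations already suffice for labeling. For $d\ge2$, the PAC-Bayes tree attains the optimal risk up to a logarithm whenever at least half the data go to weighting.

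**Earlier work.** Oracle inequalities for trees, from [3, 4] to the recent [5], yield rates by comparison with a deterministic partition. They bound the realized best pruning only from above, at the minimax scale. We know of no earlier determination of its rate. The situation differs from global bandwidth selection in density estimation, where cross-validation asymptotically matches the realized oracle [6].

The constant $\theta$ is known from the persistence of Gaussian autoregressive sequences [7, 8, 9]. We need a version for label counts that remains sharp down to cells with a bounded number of points. We obtain it by using the Gaussian eigenfunction as a test function, in the spirit of [10]. Our lower bounds for learners use standard arguments [11, 12]; the new ingredient is the analysis of the oracle.

**Paper Organization.** Section 2 gives the setup and defines $\theta$. Section 3 states the statistical results, and Section 4 their consequences for sample splitting. All proofs are in Section 5.

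## 2 Preliminaries

### 2.1 Classification setup

Let $X\in[0,1]^d$ have density $f$, let $Y\in\{-1,+1\}$, and write $g(x)\doteq\mathbb E[Y\mid X=x]$ and $p(A)\doteq\int_Af$. We observe independent i.i.d. samples $\mathcal S_0$ and $\mathcal S$, of sizes $n$ and $N$.

**Definition 1.** *A classifier $h$ has risk $\mathcal R(h)=\frac12-\frac12\int hgf$ and* **excess risk** *$\mathcal E(h)=\int|g|\,\mathbb 1\{hg<0\}f$.*

**Assumption 1.** *The density $f$ is fixed, Lipschitz, and strictly positive on $[0,1]^d$. The function $g$ belongs to the class $\mathcal G$ of $[-1,1]$-valued functions with $|g(x)-g(x')|\le H\|x-x'\|^\alpha$, where $\alpha\in(0,1]$ and $H>0$.*

**Definition 2.** *Let $T_0$ be the complete binary tree obtained by halving cells, cycling through the coordinates, to any finite depth $D_0\ge m\doteq\lfloor\log_2n\rfloor$. Write $A_i(x)$ for the node at depth $i$ containing $x$, and set*

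$$Z(A)\doteq\sum_{(X_i,Y_i)\in\mathcal S_0}Y_i\,\mathbb 1\{X_i\in A\}.$$

*Node $A$ has label $+1$ if $Z(A)\ge0$, and $-1$ otherwise. A* **subtree**, *or* **pruning**, *is a rooted subtree $T$ of $T_0$ whose leaves $\pi(T)$ partition the cube. The classifier $h_T$ predicts the label of the leaf containing $x$.*

**Definition 3.** *For a distribution $Q$ on subtrees, the* **vote** *$h_Q$ predicts $+1$ at $x$ if $Q\{T:h_T(x)=+1\}\ge\frac12$, and $-1$ otherwise.*

This is the labeling of [2, Corollary 1], with $+1$ as the default class. The choice $D_0=m$ gives a tree with fewer than $2n$ nodes.

Assumption 1 and Definition 2 are in force throughout. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,\alpha,H,f)$ unless stated otherwise. We always take $n$ sufficiently large. We write

$$s\doteq\frac\alpha d,\qquad K_n\doteq n^{1/(1+2s)},\qquad \varepsilon_n=K_n^{-s}=\sqrt{K_n/n},\qquad k_*\doteq\lfloor\log_2K_n\rfloor .$$

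Thus $K_n$ is the number of cells in a minimax-optimal histogram.

### 2.2 Persistence Overview

Moving one level up a path roughly doubles the number of sample points. Where $g$ is small, the normalized sums $Z(A)$ should therefore resemble the chain $U_{i+1}=(U_i+\zeta_i)/\sqrt2$ with standard normal innovations. This chain is normalized Brownian motion observed at times $1,2,4,\dots$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Killing the chain when it becomes negative gives the operator

$$\Lambda v(x)\doteq\mathbb E\Big[v\Big(\frac{x+\zeta}{\sqrt2}\Big)\mathbb 1\{x+\zeta>0\}\Big],\qquad\zeta\sim\mathcal N(0,1),$$

on $L^2([0,\infty),\varphi)$.

**Definition 4.** *Let $\kappa$ be the largest eigenvalue of $\Lambda$. The* **persistence exponent** *is $\theta\doteq-\log_2\kappa$.*

The Gaussian chain stays positive for $j$ steps with probability of order $\kappa^j$ [8, 9]. We use only the following facts, which we prove.

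**Proposition 1** (Eigenfunction). *We have $0.797\le\kappa\le0.81$, and hence $0.30<\theta<0.33$. There is a nondecreasing Lipschitz function $V$ on $[0,\infty)$ with $V(0)>0$ and $\Lambda V=\kappa V$.*

## 3 Statistical results

### 3.1 Basic persistence result

The Gaussian approximation is poor in the smallest cells. The next result shows that this costs only a constant factor.

**Proposition 2** (Persistence of labels). *Fix $b>0$, on which constants may depend. Let $k_*-b\le k\le j\le m$, let $x\in[0,1]^d$, and write $A_i=A_i(x)$ and $B=A_k$.*

*(a) If $\sigma g\ge\gamma\ge0$ on $B$ for a sign $\sigma$, then*

$$\mathbb P\big(\sigma Z(A_i)\le0\text{ for all }k\le i\le j\big)\le Ce^{-c\gamma^2n2^{-k}}\kappa^{j-k}.$$

*(b) If $|g|\le\gamma\le\frac12$ on $B$ and $\gamma^2n2^{-k}\le b$, then*

$$\mathbb P\big(Z(A_i)>0\text{ for all }k\le i\le j,\text{ and }B\text{ holds at most }n/2\text{ points}\big)\ge c\kappa^{j-k}.$$

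*For $j=m$, this bound remains true if we also require that $A_m$ contain no point with $Y=-1$.*

### 3.2 Oracle risk for trees

**Definition 5.** *For $K\in[1,\infty]$, let*

$$\mathcal O_n(K)\doteq\sup_{g\in\mathcal G}\ \inf_{T:\ \mathbb E|\pi(T)|\le K}\mathbb E\,\mathcal E(h_T),$$

*where $T$ may be any function of $g$ and $\mathcal S_0$ with values in the subtrees of $T_0$.*

**Theorem 1** (Rate of the best pruning). *Under Assumption 1, let $\tau\doteq1+2\min(\theta,s)$ and $\omega\doteq\min\big(s,\frac\theta{1-\theta}\big)$. Uniformly over $D_0\ge m$ and $K\in[K_n,\infty]$,*

$$\mathcal O_n(K)\asymp\varepsilon_n\Big(\frac K{K_n}\Big)^{-\omega}+\varepsilon_n^{\tau}.$$

*In particular,*

$$\sup_{g\in\mathcal G}\ \mathbb E\min_T\mathcal E(h_T)\ \asymp\ \varepsilon_n^\tau\ \asymp\ n^{-\frac{(1+2\theta)\alpha}{2\alpha+d}}+n^{-\frac\alpha d}.$$

The two terms have different sources. A cell at depth $k_*$ holds about $\varepsilon_n^{-2}$ points. A wrong label survives the remaining $\log_2\varepsilon_n^{-2}$ levels with probability about $\varepsilon_n^{2\theta}$, and then costs $\varepsilon_n$. The second term comes from oscillations of $g$ finer than the spacing of the sample.

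For $\alpha=1$, persistence determines the rate when $d\le3$, and sample spacing determines it when $d\ge4$.

### 3.3 Limits on oracle inequalities

A *learning rule* is any procedure that maps observations to a classifier. It may be randomized, may know $(f,\alpha,H)$, and need not use trees. Its observations may include $\mathcal S_0$.

**Corollary 1** (The best pruning cannot be matched). *Let $1\le\tau'<\tau$ and $\beta<(\tau-\tau')\frac{\alpha}{2\alpha+d}$. For every sequence of learning rules $\hat h_n$ using $O(n^{\tau'})$ observations, there is a single $g\in\mathcal G$ such that, for infinitely many $n$,*

$$\mathbb E\,\mathcal E(\hat h_n)>n^\beta\;\mathbb E\min_T\mathcal E(h_T).$$

For instance, with $\alpha=d=1$ and $2n$ observations, one can take $\beta=1/5$.

**Corollary 2** (The square root is necessary). *For each $\nu\in(\frac12,1]$ there is $\beta>0$ with the following property. For every sequence of learning rules $\hat h_n$ using $2n$ observations, there is a single $g\in\mathcal G$ such that, for infinitely many $n$,*

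$$\mathbb E\,\mathcal E(\hat h_n)>n^\beta\;\mathbb E\min_T\Big(\mathcal E(h_T)+\Big(\frac{|\pi(T)|}n\Big)^{\nu}+\frac1{\sqrt n}\Big).$$

Neither corollary uses an adversarial tree or adversarial node labels. Both hold for the majority-labeled dyadic tree under the uniform design.

## 4 Algorithmic Results

Theorem 1 says that a tree labeled with few points already contains a very accurate pruning. A larger second sample can find it, which favors an uneven split of the data.

**Theorem 2** (Optimal sample splitting). *Under Assumption 1, uniformly over $N\ge0$ and $D_0\ge m$,*

$$\inf_{Q=Q(\mathcal S_0,\mathcal S)}\ \sup_{g\in\mathcal G}\ \mathbb E\,\mathcal E(h_Q)\asymp\varepsilon_{n+N}+\varepsilon_n^\tau .$$

*Suppose further that $\alpha/d\le\frac34$, $D_0=m$, and $N\ge n$. Then the PAC-Bayes posterior $Q^*$ of [2], computed on $\mathcal S$ with parameters $\lambda=1$ and $\delta=1/N$, satisfies*

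$$\sup_{g\in\mathcal G}\mathbb E\,\mathcal E(h_{Q^*})\lesssim(\varepsilon_N+\varepsilon_n^\tau)\log N.$$

With $M=n+N$ observations in total, the rate $\varepsilon_M$ is thus attainable exactly when $n\gtrsim M^{1/\tau}$. If $\alpha/d\ge\theta$, the threshold exponent is $1/(1+2\theta)\in(0.60,0.63)$. The condition $\alpha/d\le\frac34$ holds whenever $d\ge2$.

**Remark 1.** *Corollaries 1 and 2 extend to any number of classes, by giving the additional classes probability zero. We do not determine the exact oracle rate for more than two classes, for rough design densities, or under margin conditions.*

## 5 Appendix

### 5.1 Proposition 1

**Proof of Proposition 1.** With respect to $\varphi(y)\,dy$, the kernel of $\Lambda$ is

$$\sqrt2\exp\big(\sqrt2xy-x^2/2-y^2/2\big).$$

It is symmetric and strictly positive, and it is square integrable because $2\sqrt2<3$. By Jentzsch's Perron–Frobenius theorem, $\kappa=\|\Lambda\|$ is a simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus.

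Hence $v_j\doteq\kappa^{-j}\Lambda^j1$ converges in $L^2$ to a positive eigenfunction $V$. For each fixed $x$ the kernel is square integrable in $y$. The convergence is therefore also pointwise, with $V=\kappa^{-1}\Lambda V>0$ everywhere.

To bound $\kappa$, take $v(x)=1+x$. The orthant moments of a normal pair with correlation $2^{-1/2}$ give

$$\langle v,v\rangle=1+\sqrt{2/\pi},\qquad\langle v,\Lambda v\rangle=\frac38+\frac{1+2^{-1/2}}{\sqrt{2\pi}}+\frac{1+3\pi/4}{2\sqrt2\,\pi}.$$

The Rayleigh quotient exceeds $0.797$, which is the lower bound.

For the upper bound, let

$$F(x)\doteq\Lambda v(x)-0.81\,v(x)=\Phi(x)+\frac{x\Phi(x)+\varphi(x)}{\sqrt2}-0.81(1+x).$$

Then $F''(x)=(2^{-1/2}-x)\varphi(x)$. Direct evaluation gives $F(0)<0$, $F(1.35)<-0.008$, and $-0.006<F'(1.35)<0$. On $[2^{-1/2},\infty)$, the concave function $F$ lies below its tangent at $1.35$, and is therefore negative. On $[0,2^{-1/2}]$ it is convex and negative at both endpoints. So $\Lambda v\le0.81v$, and taking inner products with $V$ gives $\kappa\le0.81$.

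Finally, let $v\ge0$ be any nondecreasing Lipschitz function. Then

$$\Lambda v(x)=v(0)\Phi(x)+\mathbb E\big[v\big((x+\zeta)_+/\sqrt2\big)-v(0)\big]$$

is nondecreasing, with Lipschitz constant at most $v(0)+\mathrm{Lip}(v)/\sqrt2$. The sequence $v_j(0)$ is bounded and $\kappa\sqrt2>1$, so $\mathrm{Lip}(v_j)$ is bounded. The limit $V$ is thus nondecreasing and Lipschitz. $\square$

### 5.2 Proposition 2

We first treat a symmetric walk. Let $W(t)$ start at $0$ and make independent uniform $\pm1$ jumps at the times of a rate-one Poisson process.

**Lemma 1.** *Fix $t_{\min}>0$. Suppose that $t\ge t_{\min}$ and that $t_0,\dots,t_J$ satisfy $|t_i/(2^it)-1|\le\frac1{10(J+1)}$. With constants depending only on $t_{\min}$,*

$$\mathbb P\big(W(t_i)\ge0\ \forall i\le J\big)\le C\kappa^J,\qquad\mathbb P\big(W(t_i)>0\ \forall i\le J,\ \ W(t_J)\le C\sqrt{t_J}\big)\ge c\kappa^J.$$

*Proof.* Set $U_i=W(t_i)/\sqrt{2^it}$. Then $U_{i+1}=(U_i+\xi_i)/\sqrt2$, where $\xi_i$ is symmetric, independent of the past, and has variance within $\frac3{10(J+1)}$ of $1$.

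We use the Berry–Esseen theorem in the Kolmogorov and Wasserstein-1 metrics [13]. For a sum of independent centered variables with total variance one, both distances to $\mathcal N(0,1)$ are at most a universal constant times the sum of third absolute moments.

Split $[t_i,t_{i+1}]$ into pieces of length $u\le1$, for which $\mathbb E|W(u)|^3\le\mathbb EW(u)^4\le4u$. Allowing also for the variance mismatch, both distances between $\xi_i$ and $\mathcal N(0,1)$ are $O(\delta_i)$, where

$$\delta_i\doteq2^{-i/2}+\frac1{J+1},\qquad\sum_{i<J}\delta_i\le5.$$

The function $V(y)\mathbb 1\{y\ge0\}$ is the sum of $V(0)\mathbb 1\{y\ge0\}$ and the Lipschitz function $V(y_+)-V(0)$. Consequently, for all $x\ge0$,

$$\Big|\mathbb E\Big[V\Big(\frac{x+\xi_i}{\sqrt2}\Big)\mathbb 1\{x+\xi_i\ge0\}\Big]-\kappa V(x)\Big|\le C\delta_i,\tag{2}$$

and the same holds with a strict inequality in the indicator.

Let $E_i$ be the event that $U_0,\dots,U_i$ are all nonnegative, or alternatively all positive. Put $a_i=\mathbb E[V(U_i);E_i]$. Since $V\ge V(0)>0$, (2) gives $a_{i+1}\le\kappa(1+C\delta_i)a_i$ in both cases. Also $a_0\le C$. Hence

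$$\mathbb P(E_i)\le a_i/V(0)\le C\kappa^i,$$

which proves the first claim.

Now take the strict version. For $x>0$, the expectation in (2) is at least $V(0)/2$, by symmetry of $\xi_i$. It is also at least $\kappa V(x)-C$. Together these show that it is at least $cV(x)$. Therefore

$$a_{i+1}\ge\kappa\max(c,1-C\delta_i)\,a_i\ge\kappa e^{-C'\delta_i}a_i.$$

As $a_0\ge V(0)\,\mathbb P(W(t_0)>0)\ge c$, we obtain $a_J\ge c\kappa^J$.

It remains to exclude large values of $U_J$. The moments $b_i=\mathbb E[U_i^2;E_i]$ satisfy $b_0\le C$ and

$$b_{i+1}\le\tfrac12b_i+C\,\mathbb P(E_i)\le\tfrac12b_i+C\kappa^i.$$

Since $\kappa>\frac12$, this gives $b_J\le C\kappa^J$. As $V(y)\le C(1+y)$, for $R\ge1$ we have

$$\mathbb E[V(U_J);E_J,\,U_J>R]\le Cb_J/R.$$

For a large constant $R$ this is at most $a_J/2$. Then $\mathbb P(E_J,\,U_J\le R)\ge a_J/(2V(R))\ge c\kappa^J$. $\square$

**Proof of Proposition 2.** First, we replace the sample size by a Poisson variable of mean $n$. Write $p=p(B)\lesssim1/K_n$. Given the number $n_B$ of points in $B$, those points have the same law in both models. The density of the fixed-size model with respect to the Poisson model, restricted to $B$, is therefore

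$$\frac{\mathbb P(\mathrm{Bin}(n,p)=n_B)}{\mathbb P(\mathrm{Poi}(np)=n_B)}=\frac{\mathbb P(\mathrm{Poi}(n-np)=n-n_B)}{\mathbb P(\mathrm{Poi}(n)=n)}.$$

By Stirling's formula, this is always at most $C$, and is at least $c$ when $|n_B-np|\le\sqrt n$. The latter event implies $n_B\le n/2$. Its complement has Poisson probability at most $2e^{-c\min(K_n,\sqrt n)}=o(\kappa^m)$. So it suffices to prove both parts in the Poisson model, without the restriction on $n_B$.

Second, we remove the drift. In (a), we may assume $\sigma=-1$ by symmetry, and $\gamma\le\frac12$ after halving $\gamma$. All events in question are then increasing in the labels. Coupling the labels monotonically, we may replace $g$ on $B$ by the constant $-\gamma$ in both parts.

The positive and negative points in $B$ now form independent Poisson processes with intensities $nf(1-\gamma)/2$ and $nf(1+\gamma)/2$. Let $u=\sqrt{1-\gamma^2}$ and $\psi=\operatorname{artanh}\gamma\le2\gamma$, so that $1\pm\gamma=ue^{\pm\psi}$. Relative to the symmetric model in which both intensities are $unf/2$, the likelihood ratio is

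$$\exp\big(-(1-u)np-\psi Z(B)\big).\tag{3}$$

Third, we apply Lemma 1 with $J=j-k$. In the symmetric model, $(Z(A_{j-i}))_{i\le J}$ has the law of $(W(t_i))_{i\le J}$ with $t_i=un\,p(A_{j-i})$. Take $t=unf(x)2^{-j}\ge\frac12\min f$. Since $f$ is positive and Lipschitz,

$$t_i/(2^it)=1+O(2^{-k/d}).$$

This error is polynomially small in $n$, while $J\le\log_2n$. So the lemma applies.

On the event in (a), $Z(B)\ge0$, and (3) is at most $e^{-\gamma^2np/2}$. This proves (a). For (b), restrict to $Z(B)\le C\sqrt{np}$. There (3) is at least $\exp(-\gamma^2np-C\gamma\sqrt{np})\ge c$, which proves the bound.

For the last assertion, consider the independent counts of positive and negative points in $A_m$ and in the sets $A_i\setminus A_{i+1}$. Both persistence and the absence of negative points in $A_m$ are increasing in the positive counts and decreasing in the negative counts. By Harris's inequality, the two events are positively correlated. The second has probability at least $e^{-np(A_m)}\ge c$. $\square$

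### 5.3 Theorem 1

The upper bound comes from the following construction, which is used again for Theorem 2.

**Lemma 2.** *For each $g\in\mathcal G$ and each integer $r\in[k_*,m]$, there is a subtree $T=T(g,\mathcal S_0)$ of depth at most $m$ with*

$$\mathbb E\,\mathcal E(h_T)\lesssim2^{-rs}+\varepsilon_n^\tau,\qquad\mathbb E|\pi(T)|\le C_1K_n(2^r/K_n)^{s/\omega}.$$

*If $s\le\frac34$, then also $\mathbb E\sum_{A\in\pi(T)}\sqrt{p(A)}\lesssim2^{r/2}$. For $r=k_*$, the subtree has exactly $2^{k_*}$ leaves.*

*Proof.* Call a cell *pure* if $g$ has no zero in it. Cells are convex, so $g$ has constant sign on a pure cell. We build $T$ in two stages.

- Along each path, stop at the first pure cell with depth in $[k_*,r]$, or at depth $r$ if there is none. This gives a deterministic partition into cells $B$ of depths $k_B$, with $\sum_B2^{-k_B}=1$.
- Inside each pure $B$ of depth $k$, continue along each path until the node label agrees with the sign of $g$, but for at most $J_k\doteq\min\big(m-k,\lceil(r-k)s/\theta\rceil\big)$ further levels.

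For $r=k_*$, the leaves are exactly the cells of depth $k_*$.

*Risk.* The oscillation of $g$ on a cell of depth $k$ is $O(2^{-ks})$. Impure cells $B$ have depth $r$, so together they contribute $O(2^{-rs})$.

Let $B$ be pure of depth $k$, and let $\gamma=\inf_B|g|$. We claim that

$$\sup_B|g|\cdot e^{-c\gamma^2n2^{-k}}\lesssim2^{-ks}.$$

If $k>k_*$, this holds because the parent of $B$ contains a zero of $g$. If $k=k_*$, it follows from $\sup_B|g|\le\gamma+C2^{-ks}$ and $n2^{-k}\ge2^{2ks}$.

A point of $B$ is misclassified only if its labels at depths $k,\dots,k+J_k$ are all wrong. By Proposition 2(a), the expected contribution of $B$ is $O(2^{-k}2^{-ks}\kappa^{J_k})$. Moreover,

$$2^{-ks}\kappa^{J_k}\le\max\big(2^{-rs},\,2^{-ks-\theta(m-k)}\big).$$

The last term is monotone in $k$. It is of order $\varepsilon_n^{1+2\theta}$ at $k=k_*$, and of order $n^{-s}=\varepsilon_n^{1+2s}$ at $k=m$. Summing over $B$ proves the risk bound.

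*Size.* By Proposition 2(a), the expected number of nodes of $T$ lying $j$ levels below a pure $B$ is $O((2\kappa)^j)=O(2^{(1-\theta)j})$. Summing over $j\le J_k$ and then over $B$ gives

$$\mathbb E|\pi(T)|\lesssim\max_{k_*\le k\le r}2^{k+(r-k)s(1-\theta)/\theta}.$$

The maximum is attained at an endpoint. Since $s/\omega=\max(1,s(1-\theta)/\theta)$, the size bound follows.

*Square roots.* As $\theta<\frac12$, the expected contribution to $\sum_A\sqrt{p(A)}$ from a cell $B$ of depth $k$ is at most a constant times

$$\sum_{j\le J_k}2^{(1-\theta)j}2^{-(k+j)/2}\lesssim2^{-k/2}\,2^{(r-k)s(1/2-\theta)/\theta}.$$

If $s\le\frac34$, then $\theta>0.3$ gives $s(\frac12-\theta)/\theta\le\frac12$. The contribution is then $O(2^{-k}2^{r/2})$, and we sum over $B$. $\square$

**Proof of Theorem 1.** *Upper bound.* Let $r\in[k_*,m]$ be the largest integer for which the size bound in Lemma 2 is at most $K$. If there is none, take $r=k_*$, which is admissible because $2^{k_*}\le K_n\le K$. If $r=m$, then $2^{-rs}\lesssim\varepsilon_n^\tau$. Otherwise $C_1K_n(2^{r+1}/K_n)^{s/\omega}>K$, and so $2^{-rs}\lesssim\varepsilon_n(K/K_n)^{-\omega}$.

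For the lower bound we use two examples. Given an integer $q$, set

$$k=qd,\qquad c_0=\min\big(\tfrac H{2\pi},\tfrac13\big),\qquad a=c_02^{-ks},\qquad g_0(x)=a\cos(2\pi2^qx_1).$$

Both $g_0$ and $g_0+a/2$ belong to $\mathcal G$. Each cell $B$ of depth $k$ is a cube of side $2^{-q}$ on which $g_0$ integrates to zero. Since $f$ is positive and Lipschitz,

$$\Big|\int_Bg_0f\Big|\le Ca2^{-q}p(B).\tag{4}$$

Below, $T$ is any random subtree with $\mathbb E|\pi(T)|\le K$.

*First example: sample spacing.* Take $g=g_0$. The constant classifier $+1$ has excess risk at least $ca$, and

$$\mathcal E(h_T)=\mathcal E(+1)+\int_{\{h_T=-1\}}gf.$$

By (4), leaves of depth at most $k$ contribute at least $-Ca2^{-q}$ to the integral in total. Each deeper leaf labeled $-1$ contributes at least $-Ca2^{-k}$. Such a leaf contains a sample point, so there are at most $\min(|\pi(T)|,n)$ of them. Therefore

$$\mathbb E\,\mathcal E(h_T)\ge a\big(c-C2^{-q}-C\min(K,n)2^{-k}\big).$$

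Choose the least $q$ with $2^k\ge C'\min(K,n)$, for a large constant $C'$. This gives

$$\mathcal O_n(K)\gtrsim\min(K,n)^{-s}\asymp\varepsilon_n(K/K_n)^{-s}+\varepsilon_n^{1+2s}.\tag{5}$$

*Second example: persistence.* Take $g=g_0+a/2$. Let $q$ be the largest integer with

$$\mu\doteq a^2n2^{-k}\ge128/\min f.$$

Then $\mu\asymp1$, $2^k\asymp K_n$, and $a\asymp\varepsilon_n$. The set $\Omega=\{g\le-a/4\}$ has mass at least $c$, and the correct label there is $-1$. Yet by (4), every cell $B$ of depth $k$ has $\int_Bgf\ge ap(B)/4$.

Fix $x\in\Omega$, and write $A_i=A_i(x)$ and $B=A_k$. We first check that the ancestors of $B$ are likely to be labeled $+1$ whenever $B$ is. Condition on the observations in $B$, and suppose there are at most $n/2$ of them. The others are i.i.d. from the law conditioned on $X\notin B$.

For $i<k$, the set $A_i\setminus B$ is a union of cells of depth $k$. So $Z(A_i\setminus B)$ is a sum of at least $n/2$ i.i.d. terms, each with second moment $v_i=p(A_i\setminus B)/(1-p(B))$ and mean at least $av_i/4$. Chebyshev's inequality bounds the conditional probability that this sum is negative by

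$$\frac{32}{na^2v_i}\le\frac{64\cdot2^{i-k}}{\mu\min f}\le2^{i-k-1}.$$

Hence, with conditional probability at least $\frac12$, we have $Z(A_i)\ge Z(B)$ for all $i<k$.

Combining this with Proposition 2(b) for $\gamma=3a/2$ gives two facts about every $x\in\Omega$.

1. For $k\le j\le m$, the nodes $A_0,\dots,A_j$ are all labeled $+1$ with probability at least $c\kappa^{j-k}$.
2. The entire path down to depth $D_0$ is labeled $+1$ with probability at least $c\kappa^{m-k}$. Here we use that if $A_m$ has no negative point, all its descendants are labeled $+1$.

On the event in fact 2, every subtree misclassifies $x$. Integrating over $\Omega$ gives

$$\mathbb E\,\mathcal E(h_T)\gtrsim a\kappa^{m-k}\asymp\varepsilon_n^{1+2\theta}.\tag{6}$$

Now suppose $K<\infty$. On the event in fact 1, $h_T$ misclassifies $x$ unless $x$ lies in a leaf deeper than $j$. Such leaves have total mass $O(|\pi(T)|2^{-j})$. Thus, for $k\le j\le m$,

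$$\mathbb E\,\mathcal E(h_T)\ge\frac a4\big(c_2\kappa^{j-k}-C_2K2^{-j}\big).\tag{7}$$

Let $j\ge k$ be the least integer with $c_2(2\kappa)^{j-k}\ge2C_2K2^{-k}$. Since $K\ge K_n$, we have $(2\kappa)^{j-k}\lesssim K/K_n$. Using (7) if $j\le m$, and (6) otherwise, we obtain

$$\mathbb E\,\mathcal E(h_T)\gtrsim a\kappa^{j-k}\gtrsim\varepsilon_n(K/K_n)^{-\theta/(1-\theta)}.$$

Together with (5) and (6), this is the claimed lower bound. $\square$

### 5.4 Corollaries 1 and 2

The next lemma is standard in substance; see [11] for minimax bounds and [12] for bounds at a single distribution. We include the argument for our fixed design.

**Lemma 3.** *(a) Every learning rule using $M$ observations satisfies $\sup_{g\in\mathcal G}\mathbb E\,\mathcal E(\hat h)\gtrsim\varepsilon_M$.*

*(b) If $\hat h_n$ uses $M_n\ge n$ observations, there is a single $g\in\mathcal G$ with $\mathbb E\,\mathcal E(\hat h_n)\ge\varepsilon_{M_n}/\log n$ for infinitely many $n$.*

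*Proof.* Tile a cube $I\subset[0,1]^d$ by subcubes $\Gamma$ of side $z\asymp M^{-1/(2\alpha+d)}$. On each, set

$$g(x)=\sigma_\Gamma\,c_0\operatorname{dist}(x,\partial\Gamma)^\alpha,$$

with independent uniform signs $\sigma_\Gamma$. Any family of such bumps on disjoint cubes, extended by zero, belongs to $\mathcal G$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence $O(Mz^{d+2\alpha})=O(1)$. By the Bretagnolle–Huber inequality, the total variation distance is then at most $1-c$. So at each interior point of $\Gamma$, any rule predicts the wrong sign with probability at least $c/2$, on average over $\sigma_\Gamma$. The expected excess risk incurred on $I$ therefore has average at least $c\operatorname{vol}(I)\varepsilon_M$ over the signs. It is also always at most $C\operatorname{vol}(I)\varepsilon_M$. Taking $I=[0,1]^d$ proves (a).

For (b), take disjoint cubes $I_1,I_2,\dots$. Choose $n_1<n_2<\cdots$ growing so fast that $\operatorname{vol}(I_i)\log n_i\to\infty$ and each $I_i$ can be tiled as above with $M=M_{n_i}$. Carry out all these constructions at once.

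Divide the expected excess risk of $\hat h_{n_i}$ on $I_i$ by $\operatorname{vol}(I_i)\varepsilon_{M_{n_i}}$. As functions of the signs, these ratios are uniformly bounded and have means at least $c$. By the reverse Fatou lemma, their limit superior is at least $c$ for some choice of signs. That choice defines the required $g$. $\square$

**Proof of Corollary 1.** Apply Lemma 3(b) with $M_n\asymp n^{\tau'}$. For some $g$ and infinitely many $n$, the learner's expected excess risk is at least a constant times $\varepsilon_n^{\tau'}/\log n$. By Theorem 1, that of the best pruning is $O(\varepsilon_n^\tau)$ for the same $g$. The claim follows because $\varepsilon_n^{\tau'-\tau}/(n^\beta\log n)\to\infty$. $\square$

**Proof of Corollary 2.** Take $K=K_nn^u$ with $u>0$. By Theorem 1 and Jensen's inequality, the expected minimum in the statement is at most a constant times

$$\varepsilon_nn^{-u\omega}+\varepsilon_n^\tau+\varepsilon_n^{2\nu}n^{u\nu}+\varepsilon_nK_n^{-1/2},$$

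uniformly in $g$. Since $2\nu>1$ and $\tau>1$, a small enough $u$ makes this $O(\varepsilon_nn^{-2\beta})$ for some $\beta>0$. Now apply Lemma 3(b) with $M_n=2n$. $\square$

### 5.5 Theorem 2

An elementary observation transfers lower bounds from prunings to votes.

**Lemma 4.** *With two classes, every vote $h_Q$ equals $h_T$ for some subtree $T$.*

*Proof.* Give node $A$ the weight $Q\{T:A\in\pi(T)\}$. These weights sum to one along every root-to-leaf path. Descend a path until the accumulated weight of nodes labeled $+1$ reaches $\frac12$, or that of nodes labeled $-1$ exceeds $\frac12$. Exactly one of these happens on each path. It determines the vote, and the node at which it first happens carries the winning label. Stopping depends only on a node and its ancestors, so the stopping nodes are the leaves of a subtree. $\square$

**Proof of Theorem 2.** The lower bound $\varepsilon_{n+N}$ is Lemma 3(a). The lower bound $\varepsilon_n^\tau$ follows from Lemma 4 and Theorem 1.

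For the upper bound, pool the $M=n+N$ observations and take a grid of side $z\asymp M^{-1/(2\alpha+d)}$. On each grid cell $\Gamma$, set

$$\hat v=\frac1{Mz^d}\sum_iY_i\,\mathbb 1\{X_i\in\Gamma\}.$$

The function $gf$ is $\alpha$-Hölder, so bounding bias and variance gives

$$\mathbb E\|\hat v-gf\|_1\lesssim z^\alpha+(Mz^d)^{-1/2}\lesssim\varepsilon_M.$$

Let $\hat T$ maximize $\int h_T\hat v$. This objective is additive over leaves, so one bottom-up pass finds $\hat T$. By Definition 1, for every realization of the data,

$$\mathcal E(h_{\hat T})\le\min_T\mathcal E(h_T)+\|\hat v-gf\|_1.$$

Take $Q$ to be the point mass at $\hat T$, and apply Theorem 1.

For the second statement we use [2, Theorem 1]. That result treats the node labels as fixed, so it applies conditionally on $\mathcal S_0$, whatever the size of $\mathcal S_0$. For two classes, $\lambda=1$, $\delta=1/N$, and $N\ge8$, it states that with probability at least $1-4/N$ over $\mathcal S$,

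$$\mathcal E(h_{Q^*})\le4\min_T\Big(\mathcal E(h_T)+\Delta(T)+\frac{3D_0|\pi(T)|+\log(2N^{3/2})+\sqrt{2N\log N}}N\Big),$$

where, with $|T_0|$ the number of nodes of $T_0$,

$$\Delta(T)=\sum_{A\in\pi(T)}\sqrt{8\max\Big(p(A),\frac{(2+\log d)D_0+\log N}N\Big)\frac{\log(N|T_0|)}N}.$$

Since $D_0=m$ and $N\ge n$, every node has $p(A)\gtrsim1/N$, and $|T_0|\le2N$. Also $\sum_{A\in\pi(T)}\sqrt{p(A)}\ge1$. Hence

$$\mathbb E_{\mathcal S}\,\mathcal E(h_{Q^*})\lesssim\min_T\Big(\mathcal E(h_T)+\frac{\log N}{\sqrt N}\sum_{A\in\pi(T)}\sqrt{p(A)}\Big).$$

Insert the subtree of Lemma 2 with $r=\min(m,\lfloor\log_2K_N\rfloor)\ge k_*$, and average over $\mathcal S_0$. We have $2^{-rs}\lesssim\varepsilon_N+\varepsilon_n^\tau$ and $\sqrt{2^r/N}\le\varepsilon_N$, which gives the stated bound. $\square$
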